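\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\ri}{ri}
\newcommand{\f}{\mathcal{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hM}{\widehat M}
\newcommand{\hC}{\widehat C}

\title{The Limits of the Universal Doob--Meyer--Mertens Decomposition\\ Under a Fixed Drift Constraint}
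\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arharas, Bouhadou, Hilbert and Ouknine give a Doob--Meyer--Mertens decomposition that is common to all models in a class $\pp$, under a subspace condition on the class. We determine how far this condition can be relaxed on Wiener space, when $\pp$ consists of the equivalent models whose drift lies in a fixed closed convex set $K\ni0$. We consider non-negative $\pp$-supermartingale families whose supremum has bounded expectation over $\pp$. The martingale part can always be chosen as a martingale under every model if and only if $K$ is a subspace. It can always be chosen as a $\pp$-supermartingale that is a martingale under one model if and only if $K$ is the sum of a compact convex set and a closed convex cone. It can always be chosen as a martingale for the upper expectation if and only if the Hausdorff distance $\rho$ from $K$ to such sums is zero. For $\rho>0$ we construct continuous counterexamples and prove a matching upper bound: over families with values in $[0,1]$ and horizon $T$, the supremum of the defect of the best decomposition is $1-E[(|\N|-\rho\sqrt T)_+^2]$, with $\N$ standard normal. For optimal stopping with bounded rewards, the martingale dual has no gap for any such $K$, and it has a minimizer for every reward if and only if $\rho=0$.
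\end{abstract}

\section{Introduction}

The value of an optimal stopping problem is a supermartingale, and much of the theory comes from writing it as a martingale minus an increasing process. The increasing process records what is lost by waiting. The martingale provides a hedge and solves the dual problem. When the law of the reward is only known to belong to a class $\pp$, the best-case value of a reward family $Y$ is
\begin{equation}\label{value}
R(v)=\esssup_{\p\in\pp}\,\esssup_{\tau\in\s_v}E^\p[Y(\tau)\,|\,\f_v],
\end{equation}
and one wants a single decomposition $R=M-C$ that serves the whole class.

Arharas, Bouhadou, Hilbert and Ouknine \cite[Theorem 5.1]{ABHO}, building on Zamfirescu \cite{Zam}, give such a ``universal'' decomposition for families indexed by stopping times. Their $M$ is a martingale under every model, and they assume that the stochastic logarithms of the densities form a stable subspace. This excludes inequality constraints on the drift. We ask how much of the theorem survives without the assumption, if the martingale property of $M$ is allowed to weaken.

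We work on Wiener space with the class of equivalent models whose drift takes values in a fixed closed convex set $K\subset\rr^d$ containing $0$. This is the time-homogeneous case of Delbaen's description of the classes that are stable under pasting \cite{Del}. It is the model of Chen and Epstein \cite{CE} without the requirement that $K$ be bounded. Integrability aside, the hypothesis of \cite{ABHO} says here that $K$ is a linear subspace.

Decompositions are known for several shapes of $K$. Subspaces are covered by the optional decomposition of El Karoui and Quenez \cite{EQ} and Kramkov \cite{Kra}; see \cite{BFO} for recent work on irregular claims. Cones are covered by F\"ollmer and Kramkov \cite{FK}. Compact sets correspond to Lipschitz generators, for which the nonlinear decomposition is due to Peng \cite{Peng} and, for families, to Bouchard, Possama\"i and Tan \cite{BPT}. Peng and Xu \cite{PX} combine a Lipschitz generator with a closed constraint. In our setting this covers the sums of a compact convex set and a closed convex cone, which are called \emph{Motzkin decomposable} \cite{GGMT}. It is the most general sufficient condition that we know. The closest negative results are those of Delbaen, Hu and Bao \cite{DHB}, who show that backward equations with finite convex superquadratic generators are ill-posed. They do not apply to classes of models, since a finite sublinear generator is Lipschitz.

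Let $\rho(K)\in[0,\infty]$ be the Hausdorff distance from $K$ to the collection of Motzkin decomposable sets. Theorem \ref{trichotomy} concerns the non-negative $\pp$-supermartingale families $S$ whose supremum has bounded expectation over $\pp$. All of them can be written as $S=M-C$, with $C$ increasing and $M$ a $\pp$-supermartingale, in such a way that
\begin{enumerate}
\item[(I)] $M$ is a martingale under every model, if and only if $K$ is a subspace;
\item[(II)] $M$ is a martingale under some model, if and only if $K$ is Motzkin decomposable;
\item[(III)] $M$ is a martingale for the upper expectation, if and only if $\rho(K)=0$.
\end{enumerate}
Up to conventions on integrability and regularity, sufficiency in (I) and (II) is contained in the works above, and necessity in (I) is elementary. Our contribution is necessity in (II) and both directions of (III). For instance, (III) holds for a planar region bounded by a hyperbola and fails for one bounded by a parabola. In dimension three it can fail although the support function of $K$ grows at most linearly on its domain.

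Our main result, Theorem \ref{main}, measures the failure exactly. Let $\dft(S)$ be the smallest value of $M(0)-\sup_{\p}E^\p[M(T)]$ over all ways of writing $S=M-C$ with $C$ increasing and $M$ a $\pp$-supermartingale. Then
\begin{equation}\label{headline}
\sup_{0\le S\le1}\dft(S)=1-E\Big[\big(|\N|-\rho(K)\sqrt T\big)_+^2\Big],
\end{equation}
where $\N$ is standard normal. So the worst case depends on the dimension and on the shape of $K$ only through one distance.

The lower bound rests on the following construction. If $0<\mu<\rho(K)$, there are directions in which the maximum over $K$ can be approached to within $2\mu$ only by very large drifts. A large drift leaves a trace on the path that no other drift in $K$ can erase. Our supermartingale monitors this trace, and each time it grows, turns to a direction that requires a still larger drift. Under every model, the drift then falls short by $2\mu$ for all but a small expected amount of time.

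These results also determine the range of the martingale duality of Rogers \cite{Rog} and Haugh and Kogan \cite{HK}, which Kr\"atschmer \textit{et al.} \cite{Krat} use to compute values under model uncertainty. For bounded rewards, Theorem \ref{dual} shows that the dual formula holds for every $K$, and that a dual minimizer always exists exactly when $\rho(K)=0$. We do not treat random or time-dependent constraints, or filtrations with jumps.

Section \ref{s2} fixes the notation. Section \ref{s3} collects the convex geometry and expresses the defect as a control problem. Section \ref{s4} contains the construction and the proof of (I)--(III). Formula \eqref{headline} is proved in Section \ref{s5}, and the dual problem is studied in Section \ref{s6}.

\section{Setting and problem description}\label{s2}

Fix $T\in(0,\infty)$. Let $W$ be a $d$-dimensional Brownian motion under $\q$, with augmented filtration $(\f_t)_{0\le t\le T}$. We write $\s$ for the stopping times with values in $[0,T]$, and $\s_v$ for those not smaller than $v$.

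Let $K\subset\rr^d$ be closed and convex, with $0\in K$. Let $\Theta$ be the set of predictable $K$-valued processes $\theta$ such that $\int_0^T|\theta_t|^2dt<\infty$ a.s.\ and the stochastic exponential $\mathcal E(\int\theta\cdot dW)$ is a martingale. This exponential is the density process of a probability $\p^\theta\sim\q$, with expectation $E^\theta$, under which $W^\theta=W-\int\theta\,dt$ is a Brownian motion. The class $\pp=\{\p^\theta:\theta\in\Theta\}$ is stable under pasting: switching from one element of $\Theta$ to another at $v\in\s$, on an event of $\f_v$, gives an element of $\Theta$.

As in \cite{ABHO,KQ}, a family $S=(S(\tau),\tau\in\s)$ is \emph{admissible} if $S(\tau)$ is non-negative and $\f_\tau$-measurable, and $S(\tau)=S(\tau')$ a.s.\ on $\{\tau=\tau'\}$. It is a \emph{$\pp$-supermartingale family} if also $E^\p[S(\tau)|\f_v]\le S(v)$ for all $\p\in\pp$, $v\in\s$ and $\tau\in\s_v$. We identify an optional process with its values at stopping times. Let $\mathbf S$ be the set of $\pp$-supermartingale families with
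\[
\|S\|:=\sup_{\p\in\pp}E^\p[S^*]<\infty,\qquad S^*:=\esssup_{\tau\in\s}S(\tau).
\]

\begin{remark}
By pasting, the conditional expectations in \eqref{value} are directed upwards. Monotone convergence and a further pasting show that the value family $R$ of an admissible $Y$ is a $\pp$-supermartingale family. Suppose that $m^2:=\sup_\p E^\p[(Y^*)^2]<\infty$, as in \cite[Section 5]{ABHO}. Then $R^2$ is dominated by the value family of $Y^2$, and the maximal inequality gives $\p(R^*>y)\le m^2/y^2$. Hence $\|R\|\le2m$ and $R\in\mathbf S$. Conversely, every $S\in\mathbf S$ is its own value family.
\end{remark}

An \emph{increasing process} is a finite optional process with non-decreasing paths that starts at $0$. We do not require right-continuity, since $S$ need not be right-continuous. An \emph{upper martingale} is a family $M$, admissible after the addition of a constant, such that $M(0)<\infty$ and
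\[
M(v)=\esssup_{\p\in\pp}E^\p[M(\tau)\,|\,\f_v],\qquad v\in\s,\ \tau\in\s_v.
\]

\begin{definition}
For $S\in\mathbf S$, let $\cc(S)$ be the set of increasing processes $C$ such that $S+C$ is a $\pp$-supermartingale family. We say that $S$ has a decomposition of \emph{type} I, II or III if, for some $C\in\cc(S)$, the family $S+C$ is respectively a martingale under every $\p\in\pp$, a martingale under some $\p\in\pp$, or an upper martingale. The \emph{defect} of $S$ is
\[
\dft(S):=\inf_{C\in\cc(S)}\Big(S(0)-\sup_{\p\in\pp}E^\p[S(T)+C_T]\Big)\in[0,S(0)].
\]
\end{definition}

Each type implies the next, and type III implies $\dft(S)=0$. For types I and III, the condition $C\in\cc(S)$ follows from the martingale property and is no restriction.

\begin{definition}
A subset of $\rr^d$ is \emph{Motzkin decomposable} if it is the sum of a non-empty compact convex set and a closed convex cone, possibly $\{0\}$. With $d_H$ the Euclidean Hausdorff distance, we put
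\[
\rho=\rho(K):=\inf\{d_H(K,K'):K'\text{ is Motzkin decomposable}\}\in[0,\infty].
\]
\end{definition}

Throughout, $\N$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\bar\Phi=1-\Phi$.

\section{First properties and a formula for the defect}\label{s3}

Let $g(z)=\sup_{\theta\in K}\theta\cdot z\in[0,\infty]$ be the support function of $K$. It is sublinear and lower semicontinuous, its domain $\Gamma=\{g<\infty\}$ is a convex cone, and
\begin{equation}\label{bipolar}
K=\{\theta:\theta\cdot z\le g(z)\text{ for all }z\in\Gamma\}.
\end{equation}
We refer to \cite{Roc} for these and other standard facts of convex analysis. Let $\Sigma=\{z\in\Gamma:|z|=1\}$, let $V$ be the span of $\Gamma$, and let $\Pi$ be the orthogonal projection onto $V$. Write $\mathbb B$ for the closed unit ball and $g_r$ for the support function of $K_r=K\cap r\mathbb B$. Let $\vartheta_r(z)$ be the point of least norm among those of $K_r$ that attain $g_r(z)$; the map $\vartheta_r$ is Borel. Finally, set
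\[
\eps_r:=\sup_{z\in\Sigma}\big(g(z)-g_r(z)\big),\qquad \sup\emptyset:=0.
\]

\begin{lemma}\label{geometry}
\begin{enumerate}
\item[(i)] $\eps_r$ decreases to $2\rho$ as $r\to\infty$.
\item[(ii)] $K$ is Motzkin decomposable if and only if $\eps_r=0$ for some $r$.
\item[(iii)] $\Pi K\subset K$, and there are $z_0\in\Gamma$ and $b\ge0$ with $|\Pi\theta|\le b-z_0\cdot\theta$ for all $\theta\in K$.
\item[(iv)] The vector $z_0$ can be chosen so that for each $\lambda>0$ there is $r(\lambda)<\infty$ for which $g=g_{r(\lambda)}$ at all points $z+\lambda|z|z_0$, $z\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two non-empty closed convex sets are within Hausdorff distance $\eta$ exactly when each support function is at most the other plus $\eta|z|$.

Suppose that $\eps_r<\infty$. Then $g(z)\le(r+\eps_r)|z|$ on $\Gamma$, so $\Gamma$ is closed by lower semicontinuity. Let $\Gamma^\circ$ be its polar cone. The Motzkin decomposable set $K_r+\frac12\eps_r\mathbb B+\Gamma^\circ$ has support function $g_r(z)+\frac12\eps_r|z|$ on $\Gamma$ and $+\infty$ elsewhere. It is therefore within $\eps_r/2$ of $K$.

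Conversely, let $d_H(K,K'+\Lambda)\le\eta$, with $K'$ compact convex and $\Lambda$ a closed convex cone. Let $g'$ be the support function of $K'$. Each point of $K'$ is within $\eta$ of $K$, hence of $K_r$ for one large $r$, so $g'\le g_r+\eta$ on $\Sigma$. On $\Sigma$ the support function of $K'+\Lambda$ is finite and thus equals $g'$, so $g\le g'+\eta$ there. Hence $\eps_r\le2\eta$. These two implications prove (i) and (ii).

The inclusion $\Pi K\subset K$ follows from \eqref{bipolar}. Since $\Gamma$ is a convex cone, we can choose $z_0$ so that $z_0+(V\cap\mathbb B)$ lies in its relative interior $\ri\Gamma$. The function $g$ is continuous on $\ri\Gamma$, so it is bounded on this compact set by some $b$. For $\theta\in K$,
\[
z_0\cdot\theta+|\Pi\theta|=\max_{y\in V\cap\mathbb B}(z_0+y)\cdot\theta\le b,
\]
which is (iii). Likewise $(\overline\Gamma\cap\mathbb B)+\lambda z_0+\lambda(V\cap\mathbb B)$ is a compact subset of $\ri\Gamma$, on which $g\le m$, say. For $z\in\Sigma$ and $\theta\in K$ we get $\theta\cdot(z+\lambda z_0)\le m-\lambda|\Pi\theta|$. In the supremum defining $g(z+\lambda z_0)$, the points with $|\Pi\theta|>m/\lambda$ thus do worse than $0$. The others can be replaced by $\Pi\theta\in K_{m/\lambda}$. Homogeneity gives (iv).
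\end{proof}

\begin{remark}\label{examples}
By (i) and Dini's theorem, $\rho=0$ exactly when $\Gamma$ is closed and $g$ is continuous on $\Gamma$. This characterization is due to D\"orfler and L\"ohne \cite{DL}. The following examples show that all cases occur.
\begin{enumerate}
\item Let $K=\{\theta\in(-1,\infty)^2:(1+\theta_1)(1+\theta_2)\ge1\}$. Then $\Gamma=(-\infty,0]^2$ and $g(x,y)=(\sqrt{|x|}-\sqrt{|y|})^2$ on $\Gamma$, so $\rho=0$. As $g_r(-1,0)<1=g(-1,0)$ for all $r$, the set $K$ is not Motzkin decomposable.
\item Let $K=\{\theta\in\rr^2:\theta_2\ge\theta_1^2\}$. Then $g(x,y)=x^2/(4|y|)$ for $y<0$. This is unbounded on $\Sigma$, so $\rho=\infty$.
\item Let $\Gamma=\{(x,y,w):y,w\ge0,\ x^2\le yw\}$. Put $g=x^2/y$ on $\Gamma$, with $0/0=0$, and $g=\infty$ elsewhere. This function is non-negative, sublinear and lower semicontinuous, so it is the support function of a closed convex $K\ni0$. On $\Gamma$ we have $g\le w$, so $\eps_r\le1$. Also $g(t,t^2,1)=1$ for $t>0$, while $g_r(t,t^2,1)\to g_r(0,0,1)=0$ as $t\to0$. Thus $\eps_r=1$ and $\rho=1/2$. Dilating $K$ gives every value in $(0,\infty)$.
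\end{enumerate}
\end{remark}

The next proposition identifies the largest element of $\cc(S)$. It is a version for families of the local representation of supermartingales that underlies \cite{FK,Peng,PX}. We use two classical facts. First, a uniformly integrable supermartingale family is given by an optional strong supermartingale \cite{DeLe}. Second, such a process equals its initial value plus a uniformly integrable c\`adl\`ag martingale starting at $0$, minus an increasing process (Mertens' theorem, \cite[Appendix I]{DM}).

\begin{proposition}\label{local}
Let $S\in\mathbf S$. There are a predictable $\Gamma$-valued process $\zeta$, unique $dt\otimes d\q$-a.e., with $\int_0^T(|\zeta_t|^2+g(\zeta_t))\,dt<\infty$ a.s., and an increasing process $\hC$ such that
\begin{equation}\label{rep}
S(\tau)=\hM_\tau-\hC_\tau,\qquad \hM_t:=S(0)+\int_0^t\zeta_s\cdot dW_s-\int_0^tg(\zeta_s)\,ds.
\end{equation}
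For $\theta\in\Theta$, $v\in\s$ and $\tau\in\s_v$ we have, with a universal constant $c$,
\begin{gather}
E^\theta\Big[\Big(\int_0^T|\zeta_t|^2dt\Big)^{1/2}\Big]\le c\|S\|,\label{H1}\\
\hM_v-E^\theta[\hM_\tau|\f_v]=E^\theta\Big[\int_v^\tau\big(g(\zeta_t)-\theta_t\cdot\zeta_t\big)dt\,\Big|\,\f_v\Big]\ge0.\label{drift}
\end{gather}
Moreover, $\hC$ is the largest element of $\cc(S)$. Conversely, every bounded non-negative process of the form \eqref{rep} belongs to $\mathbf S$.
\end{proposition}

\begin{proof}
Let $X$ be the optional process given by $S$. Under each $\p^\theta$ it has a Mertens decomposition $X=X_0+N^\theta-A^\theta$, with $E^\theta[A^\theta_T]\le X_0$. The martingale $N^\theta$ is continuous, because the filtration is Brownian and $\p^\theta\sim\q$. Write $N^0=\int\zeta\cdot dW$. A continuous local martingale of finite variation is constant, so
\[
N^\theta=\int\zeta\cdot dW^\theta,\qquad A^\theta=A^0-\int\theta\cdot\zeta\,dt.
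\]
The same fact gives the uniqueness of $\zeta$ in \eqref{rep}.

Let $\theta$ range over the constants in a countable dense subset of $K$. Since each $A^\theta$ is non-decreasing, almost surely the derivative of $A^0$ is at least $g(\zeta_t)$ for a.e.\ $t$. Hence $\int_0^Tg(\zeta_t)dt\le A^0_T$, and $\hC:=A^0-\int g(\zeta)dt$ is an increasing process. Setting $\zeta=0$ on the null set where $g(\zeta)=\infty$, we obtain \eqref{rep}.

As $X_t\le X_{t-}$ for $t>0$, the supremum of $X$ can be taken over rational times, so it is at most $S^*$. Thus $\sup_t|N_t^\theta|\le S^*+A_T^\theta$, and the Burkholder--Davis--Gundy inequality gives \eqref{H1}. Identity \eqref{drift} follows from $0\le\hM=X_0+N^\theta-\int(g(\zeta)-\theta\cdot\zeta)dt$. It shows that $\hC\in\cc(S)$.

If $C\in\cc(S)$, then $E^\theta[C_T]\le S(0)$ for all $\theta$, so $S+C\in\mathbf S$. The representation \eqref{rep} of $S+C$ has the same integrand $\zeta$, because $C$ has finite variation. Therefore $S+C\le\hM$, that is, $C\le\hC$.

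Finally, under each $\p^\theta$ a process of the form \eqref{rep} is a continuous local martingale minus an increasing process. If it is bounded, localization and dominated convergence give the supermartingale inequality at stopping times.
\end{proof}

Define the loss of the model $\p^\theta$ by
\[
\ell_S(\theta):=S(0)-E^\theta[\hM_T]=E^\theta\int_0^T\big(g(\zeta_t)-\theta_t\cdot\zeta_t\big)\,dt.
\]
Since $\hC$ is the largest element of $\cc(S)$, we have
\begin{equation}\label{loss}
S(0)-E^\theta[S(T)+C_T]\ge\ell_S(\theta)\quad\text{for all }C\in\cc(S),\qquad \dft(S)=\inf_{\theta\in\Theta}\ell_S(\theta).
\end{equation}

\section{Existence of universal decompositions}\label{s4}

All our counterexamples come from one construction. Fix $\eta>0$, put $r_k=2^k/\eta$, and choose $z_k\in\Sigma$ for $k\ge1$. With $z_0$ and $b$ from Lemma \ref{geometry}, let
\[
G_t=bt-z_0\cdot W_t,\qquad \sigma_k=\inf\{t:G_t=k\}\wedge T,\quad k\ge0.
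\]
Almost surely, $\sigma_k=T$ for all large $k$. Define predictable processes $\nu$ and $\Delta$ by
\[
\nu_t=z_k,\qquad \Delta_t=g(z_k)-g_{r_k}(z_k)\qquad\text{for }\sigma_{k-1}<t\le\sigma_k,
\]
and set
\[
\beta_t=\int_0^t\nu_s\cdot dW_s-\int_0^tg(\nu_s)\,ds.
\]
The last integral is finite, since each path of $\nu$ takes finitely many values. For $\theta\in\Theta$,
\begin{equation}\label{beta}
\beta_t=B_t^\theta-\int_0^t\gamma_s^\theta\,ds,\qquad \gamma^\theta:=g(\nu)-\theta\cdot\nu\ge0,
\end{equation}
where $B^\theta=\int\nu\cdot dW^\theta$ is a real Brownian motion under $\p^\theta$.

\begin{lemma}\label{key}
For every $\theta\in\Theta$, we have $\displaystyle E^\theta\int_0^T\mathbf 1_{\{\gamma_t^\theta<\Delta_t\}}\,dt\le\eta$.
\end{lemma}

\begin{proof}
We have $G_{\sigma_k}-G_{\sigma_{k-1}}\le1$ and $dG=(b-z_0\cdot\theta)dt-z_0\cdot dW^\theta$. Optional sampling and Lemma \ref{geometry}(iii) give
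\[
E^\theta\int_{\sigma_{k-1}}^{\sigma_k}|\Pi\theta_t|\,dt\le E^\theta\int_{\sigma_{k-1}}^{\sigma_k}(b-z_0\cdot\theta_t)\,dt\le1.
\]
On this interval, $\gamma_t^\theta<\Delta_t$ means that $\Pi\theta_t\cdot z_k=\theta_t\cdot z_k>g_{r_k}(z_k)$. Since $\Pi\theta_t\in K$, this forces $|\Pi\theta_t|>r_k$. By Markov's inequality, the interval contributes at most $1/r_k$, and $\sum_k1/r_k=\eta$.
\end{proof}

\begin{proposition}\label{test}
For $\mu\ge0$ and $h>0$, let
\begin{equation}\label{X}
X_t=\Phi\Big(\frac{\beta_t+\mu T}{\sqrt{T+h-t}}\Big),\qquad 0\le t\le T.
\end{equation}
Then $X\in\mathbf S$ and $\cc(X)=\{0\}$. We have $\ell_X(\theta)=0$ if and only if $\gamma^\theta=0$ a.e. If $\Delta\ge2\mu$, then
\begin{equation}\label{testbound}
\dft(X)\ge2\Phi\Big(\frac{\mu T}{\sqrt{T+h}}\Big)-1-\frac{2\mu\eta}{\sqrt h}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\langle\beta\rangle_t=t$, It\^o's formula gives $dX=\psi\,d\beta$ with $\psi$ bounded and strictly positive. So $X$ has the form \eqref{rep} with $\zeta=\psi\nu$ and $\hC=0$, and $\ell_X(\theta)=E^\theta\int_0^T\psi_t\gamma_t^\theta dt$. This proves all claims except \eqref{testbound}.

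If $\Delta\ge2\mu$, then \eqref{beta} yields
\[
\beta_T+\mu T\le B_T^\theta-\mu T+2\mu\int_0^T\mathbf 1_{\{\gamma_t^\theta<\Delta_t\}}dt.
\]
The function $\Phi$ is increasing and $1$-Lipschitz. By Lemma \ref{key}, for every $\theta\in\Theta$,
\[
E^\theta[X_T]\le E^\theta\Big[\Phi\Big(\frac{B^\theta_T-\mu T}{\sqrt h}\Big)\Big]+\frac{2\mu\eta}{\sqrt h}=\Phi\Big(\frac{-\mu T}{\sqrt{T+h}}\Big)+\frac{2\mu\eta}{\sqrt h}.
\]
Subtracting this from $X_0$ gives \eqref{testbound}.
\end{proof}

If $0<\mu<\rho$, then $\eps_r>2\mu$ for all $r$. So, for any $\eta>0$, we can choose the directions with
\begin{equation}\label{choice}
g(z_k)-g_{r_k}(z_k)>2\mu,\qquad k\ge1.
\end{equation}

\begin{theorem}[Existence of decompositions]\label{trichotomy}
Every $S\in\mathbf S$ has a decomposition
\begin{enumerate}
\item[(i)] of type {\rm I} if and only if $K$ is a linear subspace;
\item[(ii)] of type {\rm II} if and only if $K$ is Motzkin decomposable;
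\item[(iii)] of type {\rm III} if and only if $\rho(K)=0$.
\end{enumerate}
When the condition on $K$ holds, the decomposition \eqref{rep} has the stated type. When it fails, there is a continuous $[0,1]$-valued reward whose value family has no decomposition of that type.
\end{theorem}

\begin{proof}
\textit{Step 1. Sufficiency.} If $K$ is a subspace, then $\Gamma=K^\perp$, and the integrand in \eqref{drift} vanishes for every $\theta$. If $K$ is Motzkin decomposable, choose $r$ with $\eps_r=0$. The bounded process $\theta=\vartheta_r(\zeta)$ belongs to $\Theta$ and makes the integrand vanish.

Now let $\rho=0$, $v\in\s$ and $\tau\in\s_v$. Take $\theta=\vartheta_r(\zeta)\mathbf 1_{(v,T]}$, so that $\p^\theta=\q$ on $\f_v$. By \eqref{drift} and \eqref{H1},
\[
0\le E^\q\Big[\hM_v-\esssup_{\p\in\pp}E^\p[\hM_\tau|\f_v]\Big]\le\eps_r\,E^\theta\int_v^\tau|\zeta_t|\,dt\le c\,\eps_r\sqrt T\,\|S\|.
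\]
Letting $r\to\infty$ shows that $\hM$ is an upper martingale.

\textit{Step 2. Necessity.} We use \eqref{loss} and the process \eqref{X}, which is its own value family.

By \eqref{bipolar}, $V^\perp\subset K$. If $K$ is not a subspace, the inclusion is strict, so $\bar\theta\cdot z\ne0$ for some $\bar\theta\in K$ and $z\in\Sigma$. Take $z_k=z$ for all $k\ge1$. The constants $\gamma^0$ and $\gamma^{\bar\theta}$ differ, so $\ell_X(0)$ or $\ell_X(\bar\theta)$ is positive. This excludes type I.

If $K$ is not Motzkin decomposable, take $\eta<T$. By Lemma \ref{geometry}(ii) we can choose the $z_k$ so that $\Delta>0$. By Lemma \ref{key}, no $\theta\in\Theta$ has $\gamma^\theta=0$ a.e. Thus $\ell_X(\theta)>0$ for all $\theta$, which excludes type II.

If $\rho>0$, fix $0<\mu<\rho$ and $h>0$. Take $\eta$ so small that the right side of \eqref{testbound} is positive, and choose the $z_k$ as in \eqref{choice}. Then $\dft(X)>0$, which excludes type III.
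\end{proof}

\section{The largest possible defect}\label{s5}

For $x\in[0,\infty)$, put $F(x)=1-E[(|\N|-x)_+^2]$, and let $F(\infty)=\Phi(\infty)=1$. We first record a Gaussian computation. Let $B$ be a real Brownian motion, let $\mu,s>0$, and set $m_s=\max_{u\le s}(B_u+\mu u)$. By the reflection principle and Girsanov's theorem,
\begin{equation}\label{tail}
P(m_s>y)=\bar\Phi\Big(\frac{y-\mu s}{\sqrt s}\Big)+e^{2\mu y}\,\bar\Phi\Big(\frac{y+\mu s}{\sqrt s}\Big),\qquad y\ge0.
\end{equation}
Integrate against $2\mu e^{-2\mu y}dy$ and write $x=\mu\sqrt s$. The first term contributes
\begin{equation}\label{gauss0}
E\big[(1-e^{-2\mu(B_s+\mu s)})_+\big]=2\Phi(x)-1,
\end{equation}
and the second contributes $2x(\varphi(x)-x\bar\Phi(x))$. Since $E[(\N-x)_+^2]=(1+x^2)\bar\Phi(x)-x\varphi(x)$, their sum is
\begin{equation}\label{gauss}
E[1-e^{-2\mu m_s}]=F(\mu\sqrt s).
\end{equation}

\begin{theorem}[Sharp bound for the defect]\label{main}
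For every closed convex $K\subset\rr^d$ containing $0$,
\begin{align}
\sup\{\dft(S):S\in\mathbf S,\ S\le1\}&=F\big(\rho(K)\sqrt T\big),\label{mainA}\\
\sup\{\dft(S):S\in\mathbf S,\ S\le1,\ \cc(S)=\{0\}\}&=2\Phi\big(\rho(K)\sqrt T\big)-1.\label{mainB}
\end{align}
Both suprema are unchanged if $S$ is restricted to continuous processes.
\end{theorem}

\begin{remark}
By Proposition \ref{local}, the families in \eqref{mainB} are the $[0,1]$-valued solutions of the backward equation $dX=\zeta\cdot dW-g(\zeta)dt$. Thus \eqref{mainB} is the sharp bound on the amount by which $X_0$ can exceed the upper expectation of $X_T$.
\end{remark}

\begin{proof}
\textit{Step 1. Upper bounds.} We may assume that $\rho<\infty$. Fix $r$ with $\eps_r<\infty$, and let $X=\hM-\hC$ be as in \eqref{rep}, with $0\le X\le1$. Replacing $X_t$ by $X_{t+}$ for $t<T$ preserves the form \eqref{rep} and changes neither $\zeta$ nor $\ell_X$. So we may take $X$ and $\hC$ right-continuous. Put
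\[
\theta=\vartheta_r(\zeta),\qquad \kappa=\big(g(\zeta)-g_r(\zeta)\big)\frac{\zeta}{|\zeta|^2}\,\mathbf 1_{\{\zeta\ne0\}}.
\]
Then $\theta\in\Theta$, $|\kappa|\le\eps_r$ and $(\theta+\kappa)\cdot\zeta=g(\zeta)$.

Let $\p'$ be the equivalent probability with the bounded drift $\theta+\kappa$. It need not belong to $\pp$. Write $E'$ for its expectation and $W'$ for its Brownian motion. Under $\p'$, the process $\hM=X_0+\int\zeta\cdot dW'$ is a non-negative local martingale, so $\hM_T$ is integrable. Since $\sup_t\hM_t\le1+\hC_T\le1+\hM_T$, it is an $H^1$ martingale.

Let $L=\mathcal E(-\int\kappa\cdot dW')$ be the density process of $\p^\theta$ with respect to $\p'$, and let $I_t=\min_{s\le t}L_s$. Optional projection and integration by parts give
\begin{align*}
E^\theta[\hM_T]&=E'\Big[L_TX_T+\int_0^TL\,d\hC\Big]\ge E'\Big[I_TX_T+\int_0^TI\,d\hC\Big]\\
&=X_0+E'\Big[\int_0^TI\,d\hM+\int_0^TX\,dI\Big]\ge X_0-E'[1-I_T].
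\end{align*}
The last inequality holds because $\int I\,d\hM$ is a martingale, $X\le1$, and $I$ decreases from $1$. So $\ell_X(\theta)\le E'[1-I_T]$. If $\hC=0$, we also have
\[
\ell_X(\theta)=E'[(1-L_T)X_T]\le E'[(1-L_T)_+].
\]

By the Dambis--Dubins--Schwarz theorem, $L_t=\exp(-B_{a_t}-a_t/2)$ for a Brownian motion $B$ on an extension of the space. Here $a_t=\int_0^t|\kappa_s|^2ds\le\eps_r^2T$ is a stopping time of the time-changed filtration. Apply \eqref{gauss} with $\mu=1/2$ and $s=\eps_r^2T$ to get
\[
E'[1-I_T]\le F(\eps_r\sqrt T/2).
\]
The process $(1-e^{-B_u-u/2})_+$ is a submartingale, so \eqref{gauss0} gives
\[
E'[(1-L_T)_+]\le2\Phi(\eps_r\sqrt T/2)-1.
\]
Both upper bounds follow on letting $r\to\infty$.

\textit{Step 2. Lower bound in \eqref{mainB}.} If $\rho=0$, both lower bounds are trivial. Otherwise fix $0<\mu<\rho$, $0<h<T$ and $\eta>0$, and choose the directions as in \eqref{choice}. In \eqref{testbound}, let $\eta\to0$, then $h\to0$, then $\mu\uparrow\rho$.

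\textit{Step 3. The process for \eqref{mainA}.} Keep the same parameters and directions. The process is modelled on Az\'ema's supermartingale \cite{Az} for the time at which a drifted Brownian motion attains its maximum. For $t<T$, let $f(t,y)$ be the right side of \eqref{tail} with $s=T-t$, and let $p=-f_y$. On $y\ge0$, the function $p(t,\cdot)$ is the density of $m_{T-t}$. Differentiating \eqref{tail} gives
\begin{equation}\label{pde}
f_t+\tfrac12f_{yy}-\mu f_y=0,\qquad 0\le p(t,y)\le\frac{2\varphi(0)}{\sqrt{T-t}}\le\frac1{\sqrt{T-t}}\quad(y\ge0).
\end{equation}
Set
\[
H_t=\beta_t+\mu t,\qquad \bar H_t=\max_{s\le t}H_s,\qquad D_t=\bar H_t-H_t,\qquad X_t=f(t,D_t).
\]
By It\^o's formula, $dX_t=p(t,D_t)\,d\beta_t-p(t,D_t)\,d\bar H_t$ on $[0,T)$. So $X$ is a continuous $[0,1]$-valued supermartingale on $[0,T)$ under every model. Define $X_T$ as its almost sure limit. Then $X\in\mathbf S$, its integrand in \eqref{rep} is $\zeta_t=p(t,D_t)\nu_t$, and
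\begin{equation}\label{azloss}
\ell_X(\theta)=E^\theta\int_0^T\gamma_t^\theta\,p(t,D_t)\,dt\le1.
\end{equation}

\textit{Step 4. A bound valid for every model.} Define
\[
\tilde p(t,y)=e^{-2\mu y}p(t,y),\qquad w(t,y)=\int_y^\infty\tilde p(t,m)\,dm,\qquad u=f-w.
\]
The function $p$ solves the equation in \eqref{pde}, and hence $\tilde p_t+\frac12\tilde p_{yy}+\mu\tilde p_y=0$. All terms have Gaussian decay in $y$, so $w$ solves the latter equation too. Consequently,
\[
u_t+\tfrac12u_{yy}+\mu u_y=-2\mu p,\qquad u_y=\tilde p-p,\qquad u_y(t,0)=0.
\]
By \eqref{gauss}, $u(t,y)\le u(t,0)=F(\mu\sqrt{T-t})$ for $y\ge0$.

Fix $\theta\in\Theta$. We have $dD=d\bar H-dB^\theta+(\gamma^\theta-\mu)dt$, and $\bar H$ increases only when $D=0$. With all functions evaluated at $(t,D_t)$, It\^o's formula gives
\[
du=-u_y\,dB^\theta+\big(-\gamma^\theta p+(\gamma^\theta-2\mu)\tilde p\big)\,dt.
\]
On $[0,T-h]$, the functions $p$, $\tilde p$ and $|u_y|$ are bounded by $h^{-1/2}$. The drift is integrable by \eqref{azloss}, because $\tilde p\le p$. Moreover, $\gamma^\theta-2\mu\ge-2\mu\mathbf 1_{\{\gamma^\theta<\Delta\}}$. Taking expectations and using Lemma \ref{key}, we obtain
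\begin{align*}
\ell_X(\theta)&\ge u(0,0)-E^\theta[u(T-h,D_{T-h})]+E^\theta\int_0^{T-h}(\gamma^\theta-2\mu)\,\tilde p\,dt\\
&\ge F(\mu\sqrt T)-F(\mu\sqrt h)-\frac{2\mu\eta}{\sqrt h}.
\end{align*}
The right side does not depend on $\theta$, so it is a lower bound for $\dft(X)$. Let $\eta\to0$, then $h\to0$, then $\mu\uparrow\rho$.
\end{proof}

\section{Existence of optimal dual martingales}\label{s6}

We return to the stopping problem \eqref{value}. Its dual only asks for an upper martingale that dominates the reward, which is less than a decomposition of type III. Nevertheless, attainment has the same threshold. Let $\mathcal M_0$ be the set of upper martingales with $M(0)=0$.

\begin{theorem}[Duality and dual attainment]\label{dual}
For every closed convex $K\ni0$ and every bounded admissible reward family $Y$,
\begin{equation}\label{dualeq}
R(0)=\inf_{M\in\mathcal M_0}\,\sup_{\p\in\pp}E^\p\Big[\esssup_{\tau\in\s}\big(Y(\tau)-M(\tau)\big)\Big].
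\end{equation}
The infimum is attained for every such $Y$ if and only if $\rho(K)=0$.
\end{theorem}

\begin{proof}
For $M\in\mathcal M_0$ we have $E^\p[M(\tau)]\le0$, so $E^\p[Y(\tau)]\le E^\p[Y(\tau)-M(\tau)]$. Hence $R(0)$ is at most the infimum. By scaling we may assume that $Y\le1$. Let $R=\hM-\hC$ be the decomposition \eqref{rep}, with integrand $\zeta$.

\textit{Step 1. There is no gap.} We push $\zeta$ into the relative interior of $\Gamma$, where the supremum defining $g$ is attained. This is in the spirit of the density theorem of Arrow, Barankin and Blackwell \cite{ABB}.

Fix $\alpha>0$, and put $\lambda_k=\alpha4^{-k}$ and $\tau_0=0$. We define
\[
M'_t=R(0)+\alpha+\int_0^t\zeta_s'\cdot dW_s-\int_0^tg(\zeta_s')\,ds,\qquad U=M'-\hM,
\]
recursively. For $k\ge1$, use $\zeta'=\zeta+\lambda_k|\zeta|z_0$ on $(\tau_{k-1},\tau_k]$, where $\tau_k$ is the first time after $\tau_{k-1}$ at which $U=\alpha2^{-k}$, or $T$ if there is none. Sublinearity of $g$ gives, on this interval,
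\[
dU\ge\lambda_k\,dJ,\qquad J:=\int|\zeta|\,\big(z_0\cdot dW-g(z_0)\,dt\big).
\]
On $\{\tau_k<T\}$, the process $U$ falls by $\alpha2^{-k}$ over the interval, so $J$ falls by at least $2^k$. Since $J$ is continuous on $[0,T]$, almost surely $\tau_k=T$ for large $k$. Thus $M'$ is defined on $[0,T]$, and $M'>\hM\ge Y$.

Put $\theta=\vartheta_{r(\lambda_k)}(\zeta')$ on $(\tau_{k-1},\tau_k]$. By Lemma \ref{geometry}(iv), $\theta\cdot\zeta'=g(\zeta')$. Almost every path of $\theta$ is bounded, and we claim that $\theta\in\Theta$. The process $\theta^k=\theta\mathbf 1_{(0,\tau_k]}$ is bounded, so it belongs to $\Theta$. On $(\tau_{k-1},\tau_k]$,
\[
dU=\lambda_k|\zeta|\,z_0\cdot dW^{\theta^k}+\big(g(\zeta)-\theta\cdot\zeta\big)dt\ge\lambda_k|\zeta|\,z_0\cdot dW^{\theta^k}.
\]
So on $\{\tau_k<T\}$ the process $\int|\zeta|\,z_0\cdot dW^{\theta^k}$ also falls by at least $2^k$. By \eqref{H1} and the Burkholder--Davis--Gundy inequality, $\p^{\theta^k}(\tau_k<T)=O(2^{-k})$. Therefore
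\[
E^\q\Big[\mathcal E\Big(\int\theta\cdot dW\Big)_T\Big]\ge\p^{\theta^k}(\tau_k=T)\longrightarrow1,
\]
which proves the claim.

Let $M''$ be $M'$ stopped at the first time it is at least $1$. Then $M''$ is bounded and dominates $Y$. It is a supermartingale under every model and a martingale under $\p^\theta$, hence an upper martingale. With $M=M''-M_0''$ we have $Y-M\le R(0)+\alpha$. As $\alpha$ is arbitrary, \eqref{dualeq} follows.

\textit{Step 2. Attainment.} If $\rho=0$, then $M=\hM-R(0)$ belongs to $\mathcal M_0$ by Theorem \ref{trichotomy}. Since $Y-M\le R(0)$, it attains the infimum.

\textit{Step 3. Non-attainment.} Let $0<\mu<\rho$. Choose $h$ and $\eta$ so that the right side of \eqref{testbound} is positive, and choose the $z_k$ as in \eqref{choice}. Since $g-g_{r_k}$ is lower semicontinuous, \eqref{choice} persists when $z_k$ is replaced by the unit vector along $z_k+\lambda z_0$, for small $\lambda>0$ depending on $k$. By Lemma \ref{geometry}(iv), we may therefore assume that $g(z_k)=\bar\theta_k\cdot z_k$ for some $\bar\theta_k\in K$.

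Take as reward the process $X$ of \eqref{X}, so that $R(0)=X_0$. Suppose that $M\in\mathcal M_0$ attains the infimum. The variable $\esssup_\tau(X_\tau-M(\tau))$ is at least $X_0$ and has $\q$-expectation at most $X_0$. So it equals $X_0$, and
\[
X_0+M(\tau)\ge X_\tau,\qquad\tau\in\s.
\]
Fix $k$. Let $\theta=\bar\theta_j$ on $(\sigma_{j-1},\sigma_j]$ for $j\le k$, and $\theta=0$ afterwards. This drift is bounded, and $\gamma^\theta=0$ up to $\sigma_k$. Hence $E^\theta[X_{\sigma_k}]=X_0\ge E^\theta[X_0+M(\sigma_k)]$, which forces $X_0+M(\sigma_k)=X_{\sigma_k}$ a.s. Since $\sigma_k=T$ for large $k$, admissibility gives $X_0+M(T)=X_T$. As $M$ is an upper martingale, it follows that $\sup_\p E^\p[X_T]=X_0$. This contradicts $\dft(X)>0$.
\end{proof}

\end{document}
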